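# MAT Learning of Languages with C-Deterministic Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shirakawa and Yokomori showed that c-deterministic grammars, in which every context of a nonterminal admits exactly the strings derived from that nonterminal, are learnable in polynomial time from a minimally adequate teacher (MAT). We weaken "exactly" to "only". The grammar is then an unknown *cover* of the target, and may generate much more than the target does. If the contexts of the cover span spaces of total dimension $r$, the target is learnable in time $(rl)^{O(d+1)}$, where $l$ is the length of the longest counterexample and $d$ is a nesting parameter called the level. Whatever the level, it is learnable in time $(rl)^{O(\log l)}$. The conjectures are polynomial-time recognizers. They can be context-free grammars when the dimension at each nonterminal is bounded. The earlier theorem is the case of dimension one at each nonterminal and level zero. The new class is closed under intersection with regular languages. Already at level one, it contains a language that has no grammar made of c-deterministic and congruential nonterminals.

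## 1. Introduction

In grammatical inference, a learner must find a finite description of an unknown language from information about individual strings. For context-free languages, the chief obstacle is that the strings come without their derivation trees. The learner has to discover which substrings are constituents, and also which constituents may be combined.

Angluin (Ref. 1)) proved that regular languages are learnable in polynomial time from membership and equivalence queries, a protocol known as the *minimally adequate teacher*. Under cryptographic assumptions, this does not extend to all context-free grammars, even if the conjectures are arbitrary polynomial-time recognizers (Ref. 2)). Positive results are known for deterministic one-counter languages (Ref. 5)), even linear languages (Ref. 15)) and simple deterministic languages (Ref. 10)).

Shirakawa and Yokomori (Ref. 14), Theorem 12) proved such a result for *c-deterministic* grammars in Chomsky normal form, where a nonterminal is identified by any one of its contexts. Clark (Ref. 6)) did so for *congruential* grammars, where a nonterminal is identified by any one of its strings. The latter result was extended to multiple context-free grammars in Ref. 18), and Yoshinaka (Ref. 17)) combined the two ways of identifying nonterminals. Wider classes can be identified in the limit from positive data and membership queries (Refs. 11), 16)). Those learners wait for suitable examples, which a MAT need not supply.

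C-determinism is fragile. Let $E$ be the set of nonempty palindromes of even length over $\{a,b\}$. The language $E\#\#E$ is c-deterministic. Add a finite-state condition linking its two halves:

$$L_1=\{p\#\#p' \mid p,p'\in E,\ \text{at least one of } |p|,|p'| \text{ is divisible by } 4\}.$$

The context $(\lambda,\#\#p')$ still tells us that the missing string is a palindrome, but the set of admissible palindromes now depends on $p'$. We shall see that no c-deterministic grammar generates $L_1$.

In this paper we keep only the property that survives in this example: a string that fits in a context of a nonterminal is derivable from that nonterminal. The grammar is unknown to the learner, and the teacher answers no questions about the language it generates.

The learner parses a string from the outside inwards, representing the current context as a linear combination of stored contexts. To move past a constituent, it needs to know how that constituent acts on contexts. This action is determined by a few membership tests, and each test is learned by a private copy of the learner. Copies attached to wrongly guessed constituents do a bounded amount of work and cannot disturb the others. If the learner always moves past the shorter of two sibling constituents, the copies are nested only logarithmically deep.

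Several ingredients come from earlier work. Naming nonterminals by contexts of positive examples is from Ref. 14), and the use of finite sets of contexts in Section 4.3 follows Ref. 16). Diagnosis is a form of Shapiro's contradiction backtracing (Ref. 13)). Measuring progress by the rank of a table comes from the learning of multiplicity automata (Refs. 3), 4)). The level is a variant of the Strahler number (Ref. 7)). Learning a constraint imposed on a grammar is the subject of Ref. 15), where the grammar is known, and of the work on multiplicity tree automata (Refs. 8), 12)), where the trees are given.

Section 2 fixes the notation and Section 3 introduces covers. The algorithms and their analysis are in Section 4. Section 5 compares the resulting class with earlier ones.

## 2. Preliminaries

### 2.1 Definitions and Notation

The alphabet $\Sigma$ is fixed, $\lambda$ is the empty string, and $w^R$ is the reversal of $w$. All languages are subsets of $\Sigma^+$, and all factors of strings are nonempty.

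Except for conjectures, and unless stated otherwise, a grammar $G=(N,\Sigma,P,S)$ has no useless nonterminals, and its rules have the forms

$$A\to a,\qquad A\to aB,\qquad A\to Ba,\qquad A\to BC.$$

This includes Chomsky normal form. We write $L(A)$ for the set of terminal strings derived from $A$.

A *context* is a pair $c=(x,z)$ of strings. Put

$$\mathrm{Cont}(A)=\{(x,z)\mid S\Rightarrow^* xAz\},\qquad (x,z)\circ(x',z')=(xx',z'z).$$

If $c\in \mathrm{Cont}(A)$ and $A\Rightarrow^* x'Bz'$, then $c\circ(x',z')\in \mathrm{Cont}(B)$.

Given a target language $L$, we regard $c=(x,z)$ as a function from $\Sigma^+$ to the field $GF(2)$, with $c(u)=1$ iff $xuz\in L$. Its *quotient* is $\langle c\rangle=\{u\in\Sigma^+\mid c(u)=1\}$. Evaluation and composition extend linearly to formal sums of contexts. Two sums *agree on* a set $V$ if they take the same value at every string of $V$.

A grammar $G$ is *c-deterministic* if, for $L=L(G)$, we have $\langle c\rangle=L(A)$ for all $A$ and all $c\in \mathrm{Cont}(A)$.

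### 2.2 MAT Learning

A *membership query* asks whether a string belongs to $L$. An *equivalence query* presents a conjecture. The teacher either confirms it or returns a string that it misclassifies. This counterexample is *positive* if it lies in $L$, and *negative* otherwise.

We use two kinds of conjecture. In Sections 4.1 and 4.2, a conjecture is a *recognizer*: a finite table which a fixed algorithm evaluates on an input, in time polynomial in the sizes of the table and the input. In Section 4.3, it is a context-free grammar, as in the extended MAT of Refs. 10), 14).

All our algorithms are deterministic. Their time bounds hold at every moment of a run, with $l\ge 2$ an upper bound on the lengths of the counterexamples received so far.

## 3. C-Deterministic Covers

A grammar $G$ is a *c-deterministic cover* of $L$, or simply a *cover*, if

$$\langle c\rangle\subseteq L(A)\qquad\text{for all } A\in N \text{ and } c\in \mathrm{Cont}(A).$$

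Here quotients refer to $L$, whereas $L(A)$ and $\mathrm{Cont}(A)$ refer to $G$. Taking $A=S$ gives $L\subseteq L(G)$.

The *rank* $r(A)$ is the dimension of the space spanned by the functions $c\in \mathrm{Cont}(A)$. The rank of the cover is $\sum_A r(A)$. We consider only covers of finite rank.

A cover has *level at most $d$* if there is a map $h:N\to\{0,\dots,d\}$ such that:

1. $h(B)\le h(A)$ whenever $B$ occurs on the right of a rule for $A$;
2. in every rule $A\to BC$, at least one child $X$ satisfies $r(X)\le 1$ or $h(X)<h(A)$.

In each rule $A\to BC$, fix such a child and call it the *side*. The other child is the *head*. In $A\to aB$ and $A\to Ba$, the letter is the side and $B$ is the head. If condition 2 can be met without using the alternative $r(X)\le1$, we say that $G$ has *dimension at most $d$*. This is a property of $G$ alone.

A c-deterministic grammar covers its own language with $r(A)=1$ for all $A$. This cover therefore has rank $|N|$ and level $0$.

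**Lemma 1.** *Let $G$ cover $L$, and let $g\in \mathrm{Cont}(B)$. Let $G_B$ be the part of $G$ reachable from $B$, with start symbol $B$. Then $G_B$ covers $\langle g\rangle$ with level at most $h(B)$, and no nonterminal has larger rank than before.*

*Proof.* Let $c$ be a context of $A$ in $G_B$. The function defined by $c$ for the target $\langle g\rangle$ is the function defined by $g\circ c\in \mathrm{Cont}(A)$ for the target $L$. This gives the inclusions and the bounds on ranks. The restriction of $h$ witnesses the level. □

The *type* of $u\in L(A)$ is the function $c\mapsto c(u)$ on $\mathrm{Cont}(A)$. There are at most $2^{r(A)}$ types. A language is *$A$-saturated* if it consists of all strings of $L(A)$ whose types lie in some set of nonzero types. Thus $L$ is $S$-saturated, and the intersection of two $A$-saturated languages is $A$-saturated.

**Lemma 2.** *Let $G$ cover $L$.*

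*(a) $L$ is context-free.*

*(b) If $K$ is $B$-saturated and $B\Rightarrow^* xAz$, then $\{u\in\Sigma^+\mid xuz\in K\}$ is $A$-saturated.*

*Proof.* If $B\Rightarrow^* xAz$ and $u,u'\in L(A)$ have the same type, then so do $xuz,xu'z\in L(B)$. This is because $c\circ(x,z)\in \mathrm{Cont}(A)$ for every $c\in \mathrm{Cont}(B)$.

(a) Replacing one child at a time, we see that the rule at a node and the types of its children determine the type of the node. Hence pairs (nonterminal, type) can serve as the nonterminals of a grammar, and $L$ is a finite union of their languages.

(b) If $xuz\in K$, then $c(xuz)=1$ for some $c\in \mathrm{Cont}(B)$. So $u\in\langle c\circ(x,z)\rangle\subseteq L(A)$, and the type of $u$ is nonzero. By the first observation, $xu'z\in K$ for every $u'\in L(A)$ of the same type. □

**Lemma 3.** *Let $G$ cover $L$, and suppose $L_m=L\cap\Sigma^m$ is nonempty. Then $L_m$ has a cover of level at most $\lfloor\log_2 m\rfloor$ whose nonterminals are pairs $(A,i)$ with $1\le i\le m$, where $(A,i)$ has rank at most $r(A)$.*

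*Proof.* Annotate the nonterminals with the lengths of their yields, take $(S,m)$ as the start symbol, and remove useless symbols. Then $(A,i)$ generates $L(A)\cap\Sigma^i$.

A context of $(A,i)$ is a context $c$ of $A$ of total length $m-i$. Its quotient for $L_m$ is $\langle c\rangle\cap\Sigma^i$. This gives the inclusions and the bounds on ranks.

Put $h(A,i)=\lfloor\log_2 i\rfloor$. In a rule for $(A,i)$ with two nonterminal children, the shorter child has length at most $i/2$, so its value of $h$ is smaller. □

## 4. Main Results

### 4.1 Learning Languages with Covers

We describe an algorithm $LC(d,r)$, where $d\ge0$ and $r\ge1$ are bounds on the level and the rank. It can be run on any target, and it may *give up*.

**(1) Contexts and slots**

The algorithm keeps a finite set $Q$ of contexts and a finite set $V\supseteq\Sigma$ of test strings. To *record* $w\in L$ is to add to $Q$ every $(x,z)$ such that $w=xuz$ with $u\ne\lambda$. With a new context $c$ we store the corresponding $u$ as its *example* $e(c)$.

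For each pair $c,g\in Q$ we create a *plain right slot* $(c,g)$ and, if $d\ge1$, a *nested right slot* $(c,g)$. Write $c\cdot v$ for $c\circ(\lambda,v)$, so that $(c\cdot v)(y)=c(yv)$. The purpose of a slot is to predict the function $c\cdot v$ for $v\in\langle g\rangle$.

We also create left slots, which predict $c\circ(v,\lambda)$. Everything said about the right side is to be read for the left side as well, in mirror image. A slot is *live* until it is deleted, and a deleted slot is never recreated.

A slot holds *samples* $v_0,\dots,v_j$ and *probes* $y_1,\dots,y_j$. Initially $j=0$ and $v_0=e(g)$. The *profile* of a string $v$ is

$$\varphi(v)=\bigl(g(v),\,c(y_1v),\dots,c(y_jv)\bigr).$$

We maintain the following invariant.

> (I) All samples lie in $\langle g\rangle$, and their profiles form a basis of $GF(2)^{j+1}$.

A plain slot always has $j=0$. A nested slot owns $j+1$ *assistants*, one for each coordinate of $\varphi$. These are copies of $LC(d-1,r)$ with the targets

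$$\langle g\rangle,\ \langle c\circ(y_1,\lambda)\rangle,\ \dots,\ \langle c\circ(y_j,\lambda)\rangle .$$

Their membership queries are translated into queries about $L$. An assistant runs until it presents a conjecture, and then waits for a counterexample.

Let $Q^+$ consist of $Q$, the contexts $c\circ(a,\lambda)$ and $c\circ(\lambda,a)$ for $c\in Q$ and $a\in\Sigma$, and the contexts $c\cdot v_i$ of all slots created so far. The algorithm stores the table of values $c(t)$ for $c\in Q^+$ and $t\in V$.

**(2) Constructing the conjecture**

On input $w$, the conjecture decides for every $g\in Q$ and every factor $u$ of $w$ whether $g$ *accepts* $u$, treating shorter factors first. It accepts $w$ iff $(\lambda,\lambda)$ is in $Q$ and accepts $w$.

A live plain slot $(c,g)$ *fires* on $v$ if $g$ accepts $v$. Its *estimate* is then $c\cdot v_0$.

For a live nested slot, evaluate the conjectures of its assistants on $v$. The slot fires if the first of the resulting bits is $1$. Write the vector of bits as $\sum_i a_i\varphi(v_i)$. The estimate is then $\sum_i a_i\,(c\cdot v_i)$.

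To decide whether $g$ accepts $u$, visit the occurrences of factors in $u$, longest first. Each occurrence collects *proposals* and may obtain one *label*.

- The whole of $u$ receives the proposal $g$.
- If some proposal of an occurrence agrees on $V$ with a sum of members of $Q$, choose one such proposal and one such sum. The sum is the label.
- Suppose an occurrence $yv$, with $y,v\ne\lambda$, has the label $\gamma$. If $v$ is a letter, $y$ receives the proposal $\gamma\cdot v$.
- In the same situation, for any $v$, let $J$ be the set of $c\in Q$ such that some right slot with first component $c$ fires on $v$. For each $c\in J$, choose one such slot, with estimate $\eta_c$. If $\gamma$ agrees on $V$ with $\sum_{c\in J'}c$ for some $J'\subseteq J$, choose one such $J'$. Then $y$ receives the proposal $\sum_{c\in J'}\eta_c$.

Decompositions $vy$ are treated symmetrically. Finally, $g$ accepts $u$ if some occurrence of a single letter $a$ has a label $\gamma$ with $\gamma(a)=1$.

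All choices follow a fixed rule, and sums are found by Gaussian elimination in the stored table. Each assistant, at any depth, needs to be evaluated only once on each factor of $w$. Thus the conjecture is a recognizer.

**(3) Learning algorithm**

In the computation for $(g,u)$, the *true context* of the occurrence $y$ in $u=x'yz'$ is $g\circ(x',z')$. A proposal or label *fails at* a string $t$ if its value at $t$ differs from that of the true context. An *error* is a proposal or label that fails at some $t\in V$. Errors can be found by membership queries.

```
Algorithm LC(d, r)
  Q := ∅;  V := Σ;
  repeat
    complete the table and present the conjecture;
    if it is confirmed then halt, else receive a counterexample w;
    if an assistant of a live slot misclassifies a factor v of w then
       give v to one such assistant; if it gives up, delete its slot
    else if the computation on w contains an error then
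       diagnose an error whose pair (g, u) has |u| minimal
    else if r strings have already been recorded then give up
    else record w
```

One pass through the loop is a *round*.

If the computation for $(g,u)$ has no error and $g$ accepts $u$, then $g(u)=1$. Indeed, the accepting label agrees with the true context at the letter $a\in V$. In particular, the last two branches are reached only when $w$ is positive.

**(4) Diagnosing an error**

Diagnosis starts with a label or proposal that fails at a string $t$, and repeats the following steps.

*A label fails at $t$.* If it differs at $t$ from the proposal from which it was chosen, add $t$ to $V$ and stop. Otherwise continue with that proposal, which also fails at $t$.

*A proposal $\delta$ fails at $t$.* It is not the initial proposal, so it was sent to some $y$ by an occurrence $yv$ with label $\gamma$. If $\gamma$ fails at $tv$, continue with $\gamma$ and $tv$.

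Otherwise $\delta(t)\ne\gamma(tv)$. Hence $\delta$ is not a letter proposal $\gamma\cdot v$, and it has the form $\sum_{c\in J'}\eta_c$. If $\gamma(tv)\ne\sum_{c\in J'}c(tv)$, add $tv$ to $V$ and stop. If not, there is $c\in J'$ with

$$\eta_c(t)\ne c(tv). \tag{1}$$

We then say that $(v,t)$ *refutes* the slot that produced $\eta_c$. If this slot is plain, or already has $r$ samples, delete it. Otherwise append the sample $v$ and the probe $t$, and start the corresponding assistant. In either case, stop.

**Lemma 4.** *Diagnosis halts after $O(l)$ steps. It either increases the rank of the table on $Q^+\times V$, or refutes a slot. In the latter case, appending the refuting sample and probe would preserve (I), whether or not the algorithm actually appends them.*

*Proof.* At least every second step moves to a longer occurrence, so the procedure halts.

A string is added to $V$ only if it separates two sums of members of $Q^+$ that agreed on $V$. Its column is therefore independent of the old columns.

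Suppose $(v,t)$ refutes a slot $(c,g')$. If the slot is nested, its assistants are right on $v$, since the first branch of the algorithm was not taken. If it is plain, then $g'$ accepts $v$. Since $|v|<|u|$, the computation for $(g',v)$ has no error, and so $g'(v)=1$.

In both cases $v\in\langle g'\rangle$, and the coefficients $a_i$ of the estimate satisfy $\varphi(v)=\sum_i a_i\varphi(v_i)$. In the enlarged matrix of profiles, subtract this combination of the old rows from the row of $v$. By (1), the result is $(0,\dots,0,1)$. Hence the enlarged matrix is invertible. □

### 4.2 The Correctness and Time Analysis of LC

We first bound the work on an arbitrary target. This is needed because the targets of most assistants need not satisfy any hypothesis.

**Lemma 5.** *On any target, $LC(d,r)$ performs finitely many rounds. Their number is at most $(\kappa r^3l^4)^{d+1}$ for a constant $\kappa$, and is $O(r^2l^4)$ when $d=0$. The total time is $(rl)^{O(d+1)}$.*

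*Proof.* At most $r$ strings are recorded, so $|Q|\le rl^2$. There are at most $4r^2l^4$ slots, each with at most $r$ samples. Hence $|Q^+|$ and the number of assistants are $O(r^3l^4)$.

The rank of the table never decreases and is at most $|Q^+|$. Each slot is refuted at most $r$ times. By Lemma 4, only $O(r^3l^4)$ rounds do not pass a counterexample to an assistant.

Every other round causes one round of an assistant, on a string of length at most $l$. The number $M_d$ of rounds therefore satisfies

$$M_d\le O(r^3l^4)\,(1+M_{d-1}),\qquad M_{-1}=0.$$

When $d=0$, each slot has just one sample, and the same count gives $O(r^2l^4)$.

The counts for a single copy depend only on the lengths of its at most $r$ recorded strings. By induction on $d$, the run is therefore finite even if the counterexamples keep growing.

Each diagnosis increases the maximum length of test strings and probes by at most $l$, so these lengths are $O(r^3l^5)$. A membership query passes through at most $d$ translations, each adding that many letters at most. There are $(rl)^{O(d+1)}$ copies in all, and a round takes time polynomial in $l$ and their total size. □

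In the next three lemmas, $G$ covers $L$ with rank at most $r$ and level at most $d$. They are proved together by induction on $d$: Lemma 6 uses Lemma 8 for $d-1$.

**Lemma 6.** *Let $A\to BC$ be a rule with side $C$, and let $c\in Q\cap \mathrm{Cont}(A)$ and $g\in Q\cap \mathrm{Cont}(C)$. If $r(C)\le1$, the plain right slot $(c,g)$ is never deleted. Otherwise the nested right slot $(c,g)$ exists and is never deleted. The mirror statement holds when the side is $B$.*

*Proof.* For $v\in\langle g\rangle$ we have $v\in L(C)$. Hence $c\cdot v\in \mathrm{Cont}(B)$, and $c(tv)=1$ implies $t\in L(B)$.

Suppose $(v,t)$ refutes the slot. By (1), at least one of $c(tv),c(tv_0),\dots,c(tv_j)$ is $1$. All of $v,v_0,\dots,v_j$ lie in $\langle g\rangle$. So $t\in L(B)$, and $c\circ(t,\lambda)\in \mathrm{Cont}(C)$.

Thus every coordinate of the profile, including the new one, is given by a context of $C$. By Lemma 4, these $j+2$ contexts are linearly independent, so $j+2\le r(C)$.

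If $r(C)\le1$, it follows that the plain slot is never refuted.

Otherwise $h(C)<h(A)\le d$, so the nested slot exists. It is never refuted while it has $r$ samples. By Lemma 1, the target of each of its assistants has a cover of rank at most $r$ and level at most $d-1$. By Lemma 8 for $d-1$, no assistant gives up. □

Let $U_A$ be the space of functions spanned by $Q\cap \mathrm{Cont}(A)$. In a derivation tree of $w$, the *context of a node* consists of the parts of $w$ to the left and right of its yield.

**Lemma 7.** *Let $w\in L$ have a derivation tree in $G$ in which the context of every node with nonterminal $A$ lies in $U_A$. Suppose that all assistants of live slots are right on all factors of $w$, and that the computation on $w$ has no error. Then the conjecture accepts $w$.*

*Proof.* Call a node *named* if its context equals, as a function, some $g\in Q\cap \mathrm{Cont}(A)$, where $A$ is its nonterminal.

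Since $w\in L$, the context of every node takes the value $1$ on the yield of that node. Hence $Q\ne\emptyset$, and the root is named by $(\lambda,\lambda)$. Every node whose nonterminal has rank at most $1$ is named too, because a space of dimension one over $GF(2)$ has only one nonzero element.

We show by induction on $|u|$ that if a node with yield $u$ is named by $g$, then $g$ accepts $u$. Follow the heads from this node down to a node with a rule $A\to a$. In the computation for $(g,u)$, the true context of each yield on this path equals, as a function, the context of its node. We claim that all these yields obtain labels.

The first yield has the proposal $g\in Q$, so it obtains a label. Suppose a yield $yv$ with nonterminal $A$ has the label $\gamma$, where $y$ is the yield of the head $B$ and $v$ is that of the side. We first show that $y$ receives a proposal. This is immediate if the side is a letter. Let the side be a nonterminal $C$.

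- If $r(C)\le1$, the side is named by some $g'\in Q\cap \mathrm{Cont}(C)$, which accepts $v$ by induction. By Lemma 6, the plain slot $(c,g')$ fires on $v$ for every $c\in Q\cap \mathrm{Cont}(A)$.
- Otherwise, the context of the side lies in $U_C$ and takes the value $1$ at $v$. So $g'(v)=1$ for some $g'\in Q\cap \mathrm{Cont}(C)$. By Lemma 6 and the assumption on assistants, the nested slot $(c,g')$ fires on $v$ for every $c\in Q\cap \mathrm{Cont}(A)$.

In both cases $J\supseteq Q\cap \mathrm{Cont}(A)$. As there is no error, $\gamma$ agrees on $V$ with the true context of $yv$, which lies in $U_A$. So a suitable $J'$ exists, and $y$ receives a proposal.

This proposal agrees on $V$ with the true context of $y$, which lies in $U_B$. Hence $y$ obtains a label, and the claim follows.

The label of the final letter $a$ agrees with its true context at $a\in V$, where the value is $1$. Thus $g$ accepts $u$. Applying this to the root proves the lemma. □

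**Lemma 8.** *$LC(d,r)$ does not give up on $L$.*

*Proof.* Suppose one of the last two branches is reached. Then $w\in L\subseteq L(G)$, and the conjecture rejects $w$. By Lemma 7, a derivation tree of $w$ has a node, with some nonterminal $A$, whose context lies outside $U_A$. Recording $w$ would therefore increase $\sum_A\dim U_A$.

This sum is at most $r$, so the situation arises at most $r$ times. □

We can now state the main theorem.

**Theorem 9.** *Let $L$ have a c-deterministic cover of rank at most $r$, where $r\ge1$. Neither the cover nor $r$ is known to the learner.*

*(a) Given a bound $d$ on the level of the cover, $L$ can be learned exactly from MAT in time $(rl)^{O(d+1)}$.*

*(b) With no bound on the level, $L$ can be learned exactly from MAT in time $(rl)^{O(\log l)}$.*

*Proof.* (a) Run $LC(d,r')$ for $r'=1,2,4,\dots$, doubling $r'$ whenever the algorithm gives up. By Lemmas 5 and 8, some run with $r'<2r$ ends with a confirmed conjecture. Lemma 5 bounds the time of every run.

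(b) When a counterexample of length $m$ first appears, start a learner from (a) for $L_m$ with $d=\lfloor\log_2m\rfloor$. The combined conjecture uses this learner on strings of length $m$, and rejects all strings whose length has no learner. Each counterexample goes to the learner for its length.

By Lemma 3, $L_m$ has a cover of rank at most $rm$ and level at most $d$. So the total work up to any moment is $(rl)^{O(\log l)}$.

To ensure termination, fix a standard enumeration of the context-free grammars by size. After each equivalence query above, present the next grammar in the enumeration as well. Halt if it is confirmed, and otherwise ignore the answer. This causes only a polynomial overhead. By Lemma 2(a), the enumeration contains a grammar for $L$, so the procedure halts. □

The enumeration in (b) serves only to end the run. Without it, the procedure still makes at most $(rl)^{O(\log l)}$ mistakes on strings of length at most $l$. Part (a) uses no enumeration.

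### 4.3 Learning with Context-free Conjectures

When each nonterminal has bounded rank, linear combinations can be avoided. We describe an algorithm $LD(d,R)$ whose conjectures are context-free grammars. For $d=0$ it is essentially the algorithm of Ref. 14).

It records at most $R$ strings, and obtains $Q$ from them as before. The conjecture is empty while $Q$ is empty. Afterwards it has the members of $Q$ as nonterminals, the start symbol $(\lambda,\lambda)$, and three kinds of rules.

- *Terminal rules* $c\to a$, whenever $c(a)=1$.
- *Plain rules* $c\to XY$, for all $X,Y\in Q\cup\Sigma$, until deleted.
- If $d\ge1$, a *nested rule* $c\to c'H$ for each pair $c,c'\in Q$, and its mirror image, until deleted.

A nested rule owns a finite set $T\subseteq\langle c'\rangle$, initially $\{e(c')\}$. It also owns an assistant $LD(d-1,R)$ with the target

$$K_T=\{v\in\Sigma^+\mid c(yv)=1\text{ for all }y\in T\}.$$

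The symbol $H$ is the start symbol of a disjoint copy of that assistant's conjecture.

A counterexample $w$ is treated as follows.

1. If the assistant of an undeleted rule misclassifies a factor of $w$, pass that factor to it. Delete the rule if the assistant gives up.
2. Otherwise, if $w$ is negative, parse it, treating the subtrees of the symbols $H$ as leaves. Choose a lowest node $c\in Q$ whose yield is outside $\langle c\rangle$. Such a node exists, since the root has this property, and its rule is not terminal. If the rule is plain, delete it. If it is $c\to c'H$, with child yields $y$ and $v$, then $y\in\langle c'\rangle$, $v\in K_T$ and $c(yv)=0$. Add $y$ to $T$, which strictly shrinks $K_T$, and restart the assistant. Delete the rule if $|T|>R$.
3. Otherwise record $w$, or give up if $R$ strings have already been recorded.

On any target, there are $O(R^3l^6)$ plain rules and $O(R^2l^4)$ nested rules, and each nested rule starts at most $R$ assistants. All stored strings have length at most $l$. As in Lemma 5, the run is finite and takes time $(Rl)^{O(d+1)}$.

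**Lemma 10.** *Let $G$ cover $L$ with $r(A)\le k$ for all $A$, and let $R\ge|N|\,2^{2^k}$. If $h(B_0)\le d$, then $LD(d,R)$ does not give up on any $B_0$-saturated target $K$.*

*Proof.* We use induction on $d$. Saturation and ranks refer to $G$ and $L$. Contexts of nonterminals are taken in $G_{B_0}$, and quotients refer to $K$.

By Lemma 2(b), the quotient of a context of $A$ is $A$-saturated. There are at most $2^{2^k}$ such languages. If $r(A)\le1$, at most one of them is nonempty.

Consider a rule $A\to BC$ with $h(C)<h(A)$, and contexts $c,c'\in Q$ of $A$ and $B$. For the nested rule $c\to c'H$ we have $T\subseteq\langle c'\rangle\subseteq L(B)$. Thus $K_T$ is an intersection of quotients of contexts of $C$, and so it is $C$-saturated. By induction, its assistant does not give up. Each addition to $T$ shrinks $K_T$, so $|T|\le2^{2^k}\le R$. Hence this nested rule is never deleted.

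Suppose now that step 3 is reached. Fix a derivation tree of $w$ in $G_{B_0}$. Assume that the context of every node has the same quotient as some member of $Q$ that is a context of the same nonterminal. Call that member the representative of the node, choosing $(\lambda,\lambda)$ at the root.

We show from the leaves upwards that each representative derives the yield of its node in the conjecture. Terminal rules are immediate. By symmetry, consider a node with head yield $y$ and side yield $v$ on its right. Let $c$ and $c'$ represent the node and its head. Then

$$\langle c'\rangle=\{t\in\Sigma^+\mid c(tv)=1\}. \tag{2}$$

- If the side is a letter, (2) gives $\langle c'\rangle v\subseteq\langle c\rangle$. So $c\to c'v$ has not been deleted.
- Suppose the side is a nonterminal $C$ with $r(C)\le1$, represented by $g$. For $t\in\langle c'\rangle$, the quotient of $c\circ(t,\lambda)$ is $C$-saturated and contains $v$. It therefore equals $\langle g\rangle$. Thus $\langle c'\rangle\langle g\rangle\subseteq\langle c\rangle$, and $c\to c'g$ has not been deleted.
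- In the remaining case, the nested rule $c\to c'H$ is present. By (2), $v\in K_T$. Since step 1 did not apply, $H$ derives $v$.

So the conjecture generates $w$, a contradiction. Hence recording $w$ would add a new pair $(A,\langle c\rangle)$, with $c\in Q$ a context of $A$. There are at most $R$ such pairs, so the algorithm does not give up. □

**Theorem 11.** *Fix $k$. Let $L$ have a c-deterministic cover with $n$ nonterminals, each of rank at most $k$. Then $L$ can be learned exactly from MAT, with context-free grammars as conjectures, in time $(nl)^{O(d+1)}$ given a bound $d$ on the level, and in time $(nl)^{O(\log l)}$ without such a bound.*

*Proof.* Apply Lemma 10 with $B_0=S$ and $K=L$, doubling $R$ whenever the algorithm gives up. For the second bound, repeat the proof of Theorem 9(b), using Lemma 3. The conjecture for $L_m$ is intersected with $\Sigma^m$ before the union over $m$ is formed. This increases its size only polynomially. □

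The case $k=1$, $d=0$ contains Theorem 12 of Ref. 14).

## 5. Relationships with Other Subclasses of CFGs

We first give two sources of covers. In the second, a grammar $G'$ *refines* $G$ if there is a map from its nonterminals to those of $G$ that sends the start symbol to the start symbol and rules to rules. Such a grammar arises when finite features, such as agreement or types, are added to $G$.

**Lemma 12.** *(a) If $G$ covers $L$ with rank $r$, and $M$ is an unambiguous finite automaton with $m$ states, then $G$ covers $L\cap L(M)$ with rank at most $rm^2$.*

*(b) If an unambiguous grammar $G'$ with $n'$ nonterminals refines an unambiguous c-deterministic grammar $G$, then $G$ covers $L(G')$ with rank at most $n'$.*

*Proof.* A cover of a language satisfies the required inclusions for every sublanguage. So only the ranks need to be checked.

(a) Let $\mu_{pq}(u)$ be the number, modulo $2$, of paths from state $p$ to state $q$ labeled $u$. For fixed $(x,z)$, the indicator of $xuz\in L(M)$ is a linear combination of the $m^2$ functions $\mu_{pq}$. Multiplying these functions by a basis for the contexts of $A$ gives a spanning set of size $r(A)m^2$.

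(b) Let $(x,z)\in \mathrm{Cont}(A)$ and $u\in L(A)$. The unique tree of $xuz$ in $G$ has a node $A$ above exactly this occurrence of $u$, and every tree of $xuz$ in $G'$ maps onto it. So the indicator of $xuz\in L(G')$ is

$$\sum_{A'}\alpha_{A'}(x,z)\,\beta_{A'}(u).$$

Here $A'$ ranges over the nonterminals mapped to $A$, $\alpha_{A'}(x,z)$ counts the derivation trees of $xA'z$, and $\beta_{A'}(u)$ counts the trees of $u$ from $A'$. For $u\notin L(A)$, both the indicator and the sum vanish. Hence $r(A)$ is at most the number of nonterminals mapped to $A$. □

Theorem 9 now gives the following.

**Corollary 13.** *Let $G$ be an unknown c-deterministic grammar with $n$ nonterminals, and $M$ an unknown unambiguous automaton with $m$ states. Then $L(G)\cap L(M)$ is learnable in time $(nml)^{O(\log l)}$. The languages in Lemma 12(b) are learnable in time $(n'l)^{O(\log l)}$. Both are learnable in polynomial time for each fixed bound on the dimension of $G$.* □

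Next we show that the extension is proper. Call a nonterminal *c-deterministic* if its language equals the quotient of each of its contexts. Call it *congruential* if all its strings fit in exactly the same contexts of the generated language.

**Lemma 14.** *The language $L_1$ of Section 1 is the intersection of a c-deterministic language with a regular language, and has a cover of finite rank and level at most $1$. It is not deterministic context-free. Nor is it generated by any $\lambda$-free context-free grammar, with rules of any form, in which each nonterminal is c-deterministic or congruential.*

*Proof.* The grammar

$$S\to XY,\quad X\to D\#,\quad Y\to\#D,\quad D\to aA\mid bB,\quad A\to Da\mid a,\quad B\to Db\mid b$$

generates $E\#\#E$ and has dimension at most $1$.

The contexts of $X$ and $Y$ are $(\lambda,\#p)$ and $(p\#,\lambda)$ with $p\in E$. Their quotients are $E\#$ and $\#E$. Within either half, the contexts of $D$, $A$ and $B$ have the forms $(x,x^R)$, $(xa,x^R)$ and $(xb,x^R)$. Their quotients are $E$, $Ea\cup\{a\}$ and $Eb\cup\{b\}$. So the grammar is c-deterministic. The condition on lengths is regular, and Lemma 12(a) applies.

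The right quotient of $L_1$ by $\#\#aaaa$ is $E$. Deterministic context-free languages are closed under right quotient by a string, and $E$ is not one of them (see Ref. 9)). Hence neither is $L_1$.

Suppose that a grammar of the last kind generates $L_1$. Take $p=a^nbba^n$ with $n$ large and odd, so that $4$ divides $|p|$. Fix a derivation tree of $p\#\#p$, and consider the path from the root to the first $\#$. The subtrees hanging to its left partition the first copy of $p$.

For any fixed bound, one of these subtrees has a yield longer than that bound once $n$ is large enough. Otherwise, two nodes on the path would carry the same nonterminal and begin at different positions of the first block $a^n$. Repeating the part of the tree between them would give a string beginning with $a^{n'}bba^n\#$ with $n'>n$, which is not in $L_1$.

Thus, for large $n$, the first copy of $p$ contains the yield of a node whose nonterminal $Z$ has an infinite language. Symmetrically, the second copy contains the yield of such a node, with nonterminal $Z'$. Both languages lie in $\{a,b\}^+$.

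Distinct strings $u,u'\in\{a,b\}^+$ are separated by the context $(\lambda,\ ba^{2j}bu^R\#\#aaaa)$ for $j>\max(|u|,|u'|)$. Hence $Z$ and $Z'$ are not congruential, and must be c-deterministic.

Let $(x,z)$ surround the yield of $Z$ within $p$. Both $x$ and $z^R$ are prefixes of $p$. Let $y$ be the longer one. For one of $j=1,2$, the palindrome $ya^{2j}y^R$ has length $2$ modulo $4$. It has the form $xuz$ with $u\ne\lambda$. Since $xuz\#\#p\in L_1$, c-determinism gives $u\in L(Z)$.

In the same way, some $u'\in L(Z')$ makes the length of the second half $2$ modulo $4$. Substituting both $u$ and $u'$ derives a string outside $L_1$, a contradiction. □

So level one of Theorems 9 and 11 contains a language outside the classes of Refs. 5), 6), 10), 14), and outside any mixture of c-deterministic and congruential nonterminals. Lemma 14 also answers a question left open in Ref. 14): c-deterministic languages are not closed under intersection with regular languages.

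## 6. Conclusion

For efficient learning, a context need not specify the language of a nonterminal exactly. It suffices that it admit only strings of that nonterminal, and that the admitted sets have small rank. The resulting class contains the c-deterministic languages of Ref. 14) in Chomsky normal form and is closed under intersection with regular languages. It is learnable in polynomial time at every fixed level, and in quasi-polynomial time as a whole. On the original class, Theorem 9(a) uses $O(|N|^2l^4)$ equivalence queries with recognizers as conjectures, compared with the bound $O(|N|^3l^6)$ of Ref. 14) with grammars.

Two questions remain. We have not obtained polynomial time when the level is unbounded. The extra cost comes from assistants of different slots sharing nothing, and we do not know how to let them share without allowing wrong guesses to interfere with right ones. Also, our bound for context-free conjectures is doubly exponential in the rank of a single nonterminal. We do not know whether polynomial dependence on the rank is possible with such conjectures.
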